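# Minimax Rates for Marginal Regression of Recurrent Events with a Terminal Event under Covariate-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for the marginal mean of recurrent events with a terminal event are usually fitted with censoring weights. Their root-$n$ theory requires censoring that is free of the covariates or correctly modeled. We determine what can be achieved when censoring is only independent of the events given the covariates. We consider transformation models with a known link and bounded time-fixed covariates, including the Ghosh–Lin model. The censoring hazard is bounded but otherwise arbitrary, the baseline rate is bounded above and below, and the events satisfy moment conditions that exclude immediately fatal recurrences. In every fixed covariate dimension, the minimax rate is then $n^{-3/7}$ for the regression parameter and $n^{-1/3}$ for the marginal mean. The lower bounds hold even for Poisson recurrences with conditionally independent deaths. They are attained by an estimator that learns about censoring from subjects with a recent recurrence and does not smooth over covariates. Bounding finitely many time derivatives of the hazards does not restore the root-$n$ rate.

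## 1 Introduction

When recurrent hospitalizations are stopped by death, the expected number of recurrences is a natural measure of disease burden. Regression methods for this marginal mean keep deceased subjects in the risk set, following Fine and Gray (1999). They therefore need to know how long such subjects would have remained under observation, which is usually not recorded.

Ghosh and Lin (2002) address this in the proportional means model by weighting with an estimated censoring or survival distribution. Bellach and Kosorok (2026) extend the model to a class of transformation models and obtain root-$n$ asymptotics for a pseudo-likelihood estimator with Kaplan–Meier weights. They distinguish cure events, after which censoring is still observed, from absorbing events, after which it is not. Their weights make the second setting imitate the first, provided that censoring does not depend on the covariates.

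Survival regression commonly assumes only that censoring is independent of the events given the covariates. For cure events and the identity link this is enough, since the root-$n$ estimator of Lin et al. (2000) applies. For absorbing events, Kaplan–Meier weights can then be biased (Scheike et al., 2026). Remedies include regression models for censoring (Ghosh and Lin, 2002; He et al., 2016), known administrative censoring times and stratification (Scheike et al., 2026), and augmented estimating equations (Baer et al., 2023; Cortese and Scheike, 2026). Each needs additional data or a sufficiently accurate estimate of a conditional distribution given the covariates.

We ask how far the results of Bellach and Kosorok extend without such help. The work of Robins and Ritov (1997) suggests that, with continuous covariates and no smoothness, even uniform consistency might be impossible. Their argument does not settle the question here, because the marginal model ties the recurrence rate among survivors to the distribution of death.

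For bounded time-fixed covariates, a bounded censoring hazard and nonfatal recurrences, under the conditions of Section A.1, we show that the minimax rates are $n^{-3/7}$ for the regression parameter and $n^{-1/3}$ for the marginal mean. Uniformly consistent prediction is thus possible, but no estimator recovers the root-$n$ rate. To our knowledge, neither the lower bounds nor an estimator with these guarantees was previously available.

Several ingredients have precedents. Mixtures over random signs on small covariate cells follow Robins and Ritov (1997) and Robins et al. (2009). Identification near time zero is used by Heckman and Honoré (1989), and slow rates under identification on thin sets are studied by Khan and Tamer (2010). Recursive baseline estimators appear in Zucker (2005). The new ingredients are an identity for the censoring hazard just after a recurrence, and a perturbation of the hazards showing that this identity cannot be exploited at a faster rate.

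Section 2 specifies the model, Section 3 constructs the estimator, and Section 4 states the bounds. Conditions and proofs are in the Appendix.

## 2 Transformation Models with Covariate-Dependent Censoring

Let $Z\in\mathbb R^d$ be a time-fixed covariate, $D$ the terminal event time and $C$ the censoring time. Let $N^*(t)=N^*(t\wedge D)$ count the recurrences. We observe $n$ independent copies of $Z$ and of the processes
$$N(t)=N^*(t\wedge C),\qquad N^c(t)=1(C\le t,\ C<D),\qquad N^d(t)=1(D\le t,\ D\le C)$$
on $[0,\tau]$. The conditional survival functions of $D$ and $C$ are $S_D(t\mid Z)$ and $G_c(t\mid Z)$.

The link $\mathcal G$ is known and thrice continuously differentiable on $[0,\infty)$, with $\mathcal G(0)=0$ and $\mathcal G'>0$. This covers the Box–Cox and logarithmic families. With $\theta=(\beta,\Lambda)$, the model is
$$\mu_\theta(t\mid Z)=E\{N^*(t)\mid Z\}=\mathcal G\{e^{\beta^TZ}\Lambda(t)\}.\tag{1}$$
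Writing $\lambda=\Lambda'$, the marginal rate is
$$\lambda_\theta(t\mid z)=\frac{\lambda(t)}{\omega\{z;\beta,\Lambda(t)\}},\qquad \omega(z;\beta,x)=\frac1{e^{\beta^Tz}\,\mathcal G'(e^{\beta^Tz}x)}.\tag{2}$$

Let $\mathcal P$ be the class of laws satisfying (1) and conditions M1–M4 of Section A.1, which involve two constants $K$ and $L$. Conditions M1 and M2 bound the parameters and covariates and exclude collinearity. Condition M3 requires conditionally independent censoring with a bounded hazard. Condition M4 bounds early mortality, second moments of the counts, and mortality shortly after a recurrence. There is no model for the dependence between events, and $S_D$ and $G_c$ need not be continuous in $z$.

## 3 Estimation without a Censoring Model

### 3.1 Censoring after a Recent Recurrence

For a function $f$ with $1\le f(Z)\le3$, define
$$\Gamma_f(t)=-\log\frac{E\{f(Z)G_c(t\mid Z)\}}{Ef(Z)}.$$
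Since $E\{dN(t)\mid Z\}=G_c(t\mid Z)\lambda_\theta(t\mid Z)\,dt$, equation (2) gives
$$E\bigl[f(Z)\,\omega\{Z;\beta,\Lambda(t)\}\,dN(t)\bigr]=Ef(Z)\,e^{-\Gamma_f(t)}\,d\Lambda(t).\tag{3}$$
Censoring therefore enters only through the univariate function $\Gamma_f$.

The ordinary risk set is unsuitable for estimating $\Gamma_f$. Its covariate distribution is tilted by $S_DG_c$, and $S_D$ is unknown. Among subjects with an observed recurrence at time $t$, the tilt is instead $\lambda_\theta G_c$. Survival has been absorbed into the marginal rate, whose dependence on $Z$ is removed by the weight $\omega$. After weighting, these subjects represent the risk set that would be seen if the terminal event were a cure. This remains approximately true for a short time after the recurrence, as Lemma 2 makes precise.

### 3.2 The Recurrence-Weighted Estimator

Divide a window $(0,T]$ into blocks $I_k=(t_{k-1},t_k]$, where $t_k=kh$. Write $N(I)$ for the increment of $N$ over $I$ and $\mathbb P_n$ for the sample mean. Define
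$$W_1(\beta,x)=hf(Z),\qquad W_k(\beta,x)=f(Z)\,\omega(Z;\beta,x)\,N(I_{k-1})\quad(k\ge2).$$
For given $\beta$, start from $\widehat\Gamma(0)=\widehat\Lambda(0)=0$ and set, for $t\in I_k$,
$$
\begin{aligned}
d\widehat\Gamma(t)&=\frac{\mathbb P_n[W_k\{\beta,\widehat\Lambda(t_{k-1})\}\,dN^c(t)]}{\mathbb P_nW_k\{\beta,\widehat\Lambda(t_{k-1})\}},\\[1ex]
d\widehat\Lambda(t)&=e^{\widehat\Gamma(t-)}\,\frac{\mathbb P_n[f(Z)\,\omega\{Z;\beta,\widehat\Lambda(t-)\}\,dN(t)]}{\mathbb P_nf(Z)}.
\end{aligned}\tag{4}
$$
Here $0/0=0$. On the right-hand sides, $\widehat\Lambda$ is truncated at $K\tau$ and $\widehat\Gamma$ at $L\tau$, which bound their targets. This is an explicit recursion over the observed event times. Denote its solution by $\widehat\Gamma_f(t;\beta)$ and $\widehat\Lambda_f(t;\beta)$.

At the true $\beta$, every choice of $f$ estimates the same baseline. Take $f_0=1$ and $f_j(z)=2+z_j/K$ for $j=1,\dots,d$, and choose
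$$T=\tau/\lceil n^{1/7}\rceil,\qquad h=\tau/\lceil n^{1/7}\rceil^2.\tag{5}$$
Let $\widehat\beta_n$ minimize $|\Psi_n(\beta)|$ over $|\beta|\le K$, where
$$\Psi_{nj}(\beta)=\widehat\Lambda_{f_j}(T;\beta)-\widehat\Lambda_{f_0}(T;\beta).$$
Finally, let $\widehat\Lambda_n=\widehat\Lambda_{f_0}(\cdot\,;\widehat\beta_n)$, computed with
$$T=\tau,\qquad h=\tau/\lceil n^{1/3}\rceil,\tag{6}$$
and put $\widehat\theta_n=(\widehat\beta_n,\widehat\Lambda_n)$.

The error of $\widehat\Gamma_f$ at the true $\beta$ is of order $Th+\{T/(nh)\}^{1/2}$, which explains (6). A short window reduces this error but adds a term $(nT)^{-1/2}$ to the error for $\beta$. Choice (5) balances the three terms.

## 4 Minimax Rates

### 4.1 Lower Bounds

The lower bounds hold in a much smaller model. Fix an atomless covariate distribution $P_Z$ satisfying M2, a number $\eta\in(0,1/2]$ and an integer $s\ge0$. Let $\mathcal Q_s$ consist of the laws with $Z\sim P_Z$ that satisfy (1), M1 and the following two conditions.

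- Given $Z$, the times $D$ and $C$ and a Poisson process $\widetilde N$ are mutually independent, and $N^*(t)=\widetilde N(t\wedge D)$.
- The hazards $\alpha(t\mid z)$ of $D$ and $\gamma(t\mid z)$ of $C$ are within $\eta$ of one, and their time derivatives of orders $1,\dots,s$ are bounded in absolute value by $\eta$.

The Poisson intensity is $\lambda_\theta/S_D$, which is bounded. Hence $\mathcal Q_s\subset\mathcal P$ whenever $L$ exceeds a constant $L_0(K,\tau,\mathcal G)$.

**Theorem 1.** *(a) Let $P_Z$ be atomless and satisfy M2. Fix $t\in(0,\tau]$ and $|z|\le K$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\widetilde\beta}\sup_{P\in\mathcal Q_s}P\bigl\{|\widetilde\beta-\beta|\ge c\,n^{-(4s+3)/(8s+7)}\bigr\}\ge\tfrac14,$$
$$\inf_{\widetilde\mu}\sup_{P\in\mathcal Q_s}P\bigl\{|\widetilde\mu-\mu_\theta(t\mid z)|\ge c\,n^{-(2s+1)/(4s+3)}\bigr\}\ge\tfrac14,$$
*where the infima are over all estimators. The second bound also holds for $\Lambda(t)$. For $s=0$ the rates are $n^{-3/7}$ and $n^{-1/3}$.*

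*(b) Suppose in addition that $P_Z$ has a bounded density, $d\ge8s+8$ and $\mathcal G\in C^{s+3}$. The bounds then remain valid when all partial derivatives of $\alpha$ and $\gamma$ in $(t,z)$, of total orders $1,\dots,s$, are required to be bounded by $\eta$.*

### 4.2 Attainment of the Bounds

**Theorem 2.** *Under (1) and M1–M4, uniformly over $\mathcal P$,*
$$|\widehat\beta_n-\beta|=O_p(n^{-3/7}),$$
$$\sup_{t\le\tau}|\widehat\Lambda_n(t)-\Lambda(t)|+\sup_{t\le\tau,\,|z|\le K}|\mu_{\widehat\theta_n}(t\mid z)-\mu_\theta(t\mid z)|=O_p(n^{-1/3}).$$

Here $X_n=O_p(a_n)$ uniformly means that $\limsup_n\sup_{P\in\mathcal P}P(|X_n|>Ma_n)\to0$ as $M\to\infty$.

Suppose that $L\ge L_0$ and that $K$ is large enough for M2 to admit an atomless distribution. Theorems 1 and 2 then show that $n^{-3/7}$ and $n^{-1/3}$ are the exact minimax rates over both $\mathcal Q_0$ and $\mathcal P$. In particular, knowing that the recurrences are Poisson and that death is conditionally independent of them does not improve either rate.

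The restriction on mortality after a recurrence cannot be omitted.

**Proposition 1.** *Delete the last inequality of M4 and fix $t_*\in(0,\tau]$. For sufficiently large $K$ and $L$, no estimator of $\Lambda(t_*)$ is uniformly consistent over the resulting class.*

## 5 Discussion

Under covariate-dependent censoring, absorbing events are harder than cure events by a power of $n$, already in the Ghosh–Lin model. The loss is nevertheless limited, and its exponent does not grow with the number of covariates. Follow-up after nonfatal recurrences supplies the information needed for prediction, and Proposition 1 shows what happens without it.

The bounds concern worst cases. They are compatible with root-$n$ estimation under a correct censoring model, and they give a reason to record potential censoring times after death whenever possible. The estimator of Section 3 serves to establish the rates. We have not derived its limit distribution or studied its finite-sample behavior. We also leave open whether Theorem 1 is sharp for $s\ge1$, and whether Theorem 2 extends to time-dependent covariates.

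## A Appendix

### A.1 Model Conditions

The constants $K>1$ and $L>0$ are fixed, and $|\cdot|$ is the Euclidean norm.

**M1)** $|\beta|\le K$ and $\Lambda(t)=\int_0^t\lambda$, with $K^{-1}\le\lambda\le K$.

**M2)** $|Z|\le K$, and the eigenvalues of $\operatorname{var}(Z)$ are at least $K^{-1}$.

**M3)** Given $Z$, $C$ is independent of $(N^*,D)$ and has a hazard $\gamma(t\mid Z)\le L$ on $[0,\tau]$.

**M4)** For $0\le v<t\le\tau$, almost surely,
$$P(D\le t\mid Z)\le Lt,\qquad E[\{N^*(t)-N^*(v)\}^2\mid Z]\le L(t-v),$$
$$E[\{N^*(t)-N^*(v)\}\,1(D\le t)\mid Z]\le L(t-v)^2.$$

For suitable $L$, M4 holds whenever recurrences and death have no ties and have bounded intensities given the full history. Given a frailty, it suffices that the intensities are bounded by the frailty and that its second moment given $Z$ is bounded.

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K,L,\tau,d,\mathcal G$ and, in Section A.2, on the fixed quantities in Theorem 1. Throughout, $n$ is sufficiently large.

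### A.2 Proof of the Lower Bounds

We let the death and censoring hazards oscillate together within short time blocks. This shifts $S_D$, and hence the marginal rate. To leading order, the shift is visible only in subjects who have a recurrence and leave the study within the same block.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard facts that total variation is at most $H$, that $H^2\le\chi^2$, and that $H^2$ is subadditive over products and does not increase under measurable maps. For Poisson processes with intensities $a$ and $b$, one has $H^2\le\int(\sqrt a-\sqrt b)^2$.

*Oscillating hazards.* Let $h=\tau/m\le1$ for an integer $m$, with blocks $I_1,\dots,I_m$. Put $A=\eta_1h^{s+1}$ for a small constant $\eta_1$. Fix a smooth $\varphi$ with compact support in $(0,1)$ and $\int(\varphi')^2=1$. On $I_k$ define
$$\phi(t)=A\varphi\{(t-t_{k-1})/h\},\qquad\psi(t)=A\varphi'\{(t-t_{k-1})/h\}.$$
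Both functions vanish near the ends of each block. Also $\psi\phi'\ge0$ and $\int_{I_k}\psi\phi'=A^2$.

Let $u$ and $\kappa$ be step functions with values $|u_k|\le2^{d/2}$ and $|\kappa_k|\le1$ on $I_k$. With $J(t)=\int_0^t\kappa\psi\phi'$, set
$$S_D(t)=(1+u\phi)\,e^{-t-J(t)},\qquad G_c(t)=(1+\kappa u\psi)\exp\Bigl(-t-\int_0^t\kappa\phi\psi'\Bigr).$$
The corresponding hazards are
$$\alpha=1+\kappa\psi\phi'-\frac{u\phi'}{1+u\phi},\qquad\gamma=1+\kappa\phi\psi'-\frac{\kappa u\psi'}{1+\kappa u\psi}.\tag{7}$$
The derivatives of $\alpha-1$ and $\gamma-1$ of orders $0,\dots,s$ are $O(Ah^{-s-1})=O(\eta_1)$. They are therefore bounded by $\eta$ when $\eta_1$ is small.

For a positive function $r$, take $D$, $C$ and $\widetilde N$ independent, with hazards (7) and Poisson intensity $r/(1+u\phi)$. The marginal rate is
$$S_D(t)\,\frac{r(t)}{1+u\phi}=r(t)\,e^{-t-J(t)},\tag{8}$$
which does not depend on $u$. Now draw the $u_k$ as independent variables $U_k$ with mean zero, variance one and $|U_k|\le2^{d/2}$. Let $Q(\kappa,r)$ be the resulting law of $(N,N^c,N^d)$.

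**Lemma 1.** *If $\eta_1$ is small and $r_0,r_1$ take values in a fixed compact subset of $(0,\infty)$, then*
$$H^2\{Q(\kappa,r_1),Q(0,r_0)\}\lesssim A^4\sum_k\kappa_k^2+\int_0^\tau\log^2(r_1/r_0).$$

*Proof.* Under $Q(0,r_1)$ and $Q(0,r_0)$, the variables $(U,D,C)$ have the same law. Conditioning on them and using the Poisson bound gives the second term. By the triangle inequality, it remains to compare $Q(\kappa,r)$ with $Q(0,r)$ for $r=r_1$.

On $I_k$, all intensities depend on $U$ only through $U_k$. Given that a subject is under observation at $t_{k-1}$, the record on $I_k$ thus has a law $Q_k(\kappa_k)$ that does not depend on the past. The full record can be generated by joining independent block records up to the first exit by death or censoring. It therefore suffices to show
$$\chi^2\{Q_k(\kappa),Q_k(0)\}\lesssim\kappa^2A^4\qquad(|\kappa|\le1).\tag{9}$$

A block record has recurrence times $v_1,\dots,v_\nu$ and ends at a time $x$, with $x=t_k$ if there is no exit. Its Poisson likelihood factor is
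$$\mathcal L(u)=\prod_{j=1}^\nu\frac{r(v_j)}{1+u\phi(v_j)}\,\exp\Bigl(-\int_{t_{k-1}}^x\frac r{1+u\phi}\Bigr).$$
Define
$$\ell_1=\frac{E\{U_k\mathcal L(U_k)\}}{E\mathcal L(U_k)},\qquad\ell_2=\frac{E\{U_k^2\mathcal L(U_k)\}}{E\mathcal L(U_k)}-1.$$
Both are bounded. The oscillation of $\log\mathcal L(u)$ in $u$ is $O\{A(\nu+h)\}$. Since $EU_k=0$ and $EU_k^2=1$, it follows that
$$|\ell_1|+|\ell_2|\lesssim A(\nu+h).\tag{10}$$

Evaluate $\phi$, $\psi$ and their derivatives at $x$. Given $U_k=u$, the probability of remaining under observation from $t_{k-1}$ to $x$ is
$$e^{-2(x-t_{k-1})}\,e^{-\kappa\phi\psi}\,(1+u\phi)(1+\kappa u\psi).$$
Hence the density of a record is $e^{-2(x-t_{k-1})}E\mathcal L(U_k)$ times a further factor. This factor is $1$ for no exit, $e^{-\kappa\phi\psi}q^d_\kappa$ for death, and $e^{-\kappa\phi\psi}q^c_\kappa$ for censoring. With $p=\ell_1+\phi(1+\ell_2)$, formula (7) gives
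$$
\begin{aligned}
q^d_\kappa&=(1+\kappa\psi\phi')(1+\ell_1\phi+\kappa\psi p)-\phi'\{\ell_1+\kappa\psi(1+\ell_2)\},\\
q^c_\kappa&=(1+\kappa\phi\psi')(1+\ell_1\phi+\kappa\psi p)-\kappa\psi'p.
\end{aligned}
$$
Both lie in $[1/2,2]$ for small $\eta_1$. The leading terms $\kappa\psi\phi'$ and $\kappa\phi\psi'$ cancel, leaving
$$
\begin{aligned}
q^d_\kappa-q^d_0&=\kappa\{\psi\phi'(\ell_1\phi-\ell_2)+(1+\kappa\psi\phi')\psi p\},\\
q^c_\kappa-q^c_0&=\kappa\{\phi\psi'(\ell_1\phi-\ell_2)+(1+\kappa\phi\psi')\psi p-\psi'\ell_1\}.
\end{aligned}
$$
Now use (10), together with $|\phi|+|\psi|\lesssim A$ and $|\phi'|+|\psi'|\lesssim A/h$. This yields
$$\Bigl|\frac{dQ_k(\kappa)}{dQ_k(0)}-1\Bigr|\lesssim|\kappa|A^2(1+\nu/h)\,1(\text{exit}).$$
Given $U_k$, an exit has probability $O(h)$. It is independent of $\widetilde N(I_k)\ge\nu$, whose second moment is $O(h)$. Therefore $E\{(1+\nu/h)^2\,1(\text{exit})\}\lesssim1$, which proves (9). ∎

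*Two parameter values.* Fix $\theta_0$ with $|\beta_0|<K$ and $K^{-1}<\inf\lambda_0\le\sup\lambda_0<K$. For a nearby $\theta_1$, put
$$\varrho(t,z)=\log\{\lambda_{\theta_1}(t\mid z)/\lambda_{\theta_0}(t\mid z)\}.$$
Let $g(t,z)$ satisfy $g(0,z)=0$, and let $o_k$ bound its oscillation over $t\in[t_{k-1},t_k]$ for all $|z|\le K$. Provided that $o_k\le A^2$, we may take, for each $z$,
$$\kappa_k=-\frac{g(t_k,z)-g(t_{k-1},z)}{A^2},\qquad r_1=\lambda_{\theta_1}e^{t+J},\qquad r_0=\lambda_{\theta_0}e^t.$$
By (8), the choices $(\kappa,r_1)$ and $(0,r_0)$ have marginal rates exactly $\lambda_{\theta_1}$ and $\lambda_{\theta_0}$, for every $u$.

The function $J$ is monotone on each block and $J(t_k)=-g(t_k,z)$. Hence $|J+g|\le2o_k$ on $I_k$. Since $\log(r_1/r_0)=\varrho+J$, Lemma 1 gives
$$H^2\{Q(\kappa,r_1),Q(0,r_0)\}\lesssim\sum_ko_k^2+\int_0^\tau(\varrho-g)^2\,dt.\tag{11}$$

For the marginal mean, keep $\beta_0$ and let $\lambda_1(t)=\lambda_0(t)e^{\delta t}$. Then $\varrho(0,z)=0$. Also $|\partial_t\varrho|\lesssim\delta$, because $\mathcal G''/\mathcal G'$ is continuously differentiable. Take $g=\varrho$. Then $o_k\lesssim\delta h$, and (11) is $O(\delta^2h)$. Choose
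$$m=\lceil n^{1/(4s+3)}\rceil,\qquad\delta=c_1h^{2s+1}.$$
As $\Lambda_1(t)-\Lambda_0(t)\ge\delta t^2/(2K)$, both $\Lambda(t)$ and $\mu_\theta(t\mid z)$ change by at least a positive multiple of $n^{-(2s+1)/(4s+3)}$.

For the regression parameter, keep $\Lambda_0$ and add $\delta$ to the first coordinate of $\beta_0$. Then $|\varrho|+|\partial_t\varrho|\lesssim\delta$. Take $g=\varrho\min(1,t/h^{1/2})$. We have $o_k\lesssim\delta h^{1/2}$ on the $O(h^{-1/2})$ blocks meeting $[0,h^{1/2}]$, and $o_k\lesssim\delta h$ elsewhere. Thus (11) is $O(\delta^2h^{1/2})$. Choose
$$m=\lceil n^{2/(8s+7)}\rceil,\qquad\delta=c_1h^{2s+3/2},$$
so that $\delta$ is of order $n^{-(4s+3)/(8s+7)}$.

In both cases $\theta_1$ satisfies M1. A sufficiently small constant $c_1$ ensures that $o_k\le A^2$ and that the left side of (11) is at most $1/(16n)$, uniformly in $z$.

*Proof of Theorem 1(a).* Since $P_Z$ is atomless, its support can be partitioned into $n^3$ cells of equal probability. Let $u_k(z)$ be constant on cells, with independent uniform signs for all cells and blocks. Each realization of the signs defines two members of $\mathcal Q_s$, with parameters $\theta_0$ and $\theta_1$. Let $\bar P_0$ and $\bar P_1$ be the corresponding laws of the observed sample, averaged over the signs.

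The covariates have the same distribution under both laws. They fall in distinct cells with probability at least $1-1/n$. Given such covariates, the subjects are independent, with laws $Q(0,r_0)$ or $Q(\kappa,r_1)$ evaluated at their own $Z_i$. Hence
$$\operatorname{TV}(\bar P_0,\bar P_1)\le1/n+1/4\le1/2.$$
Every test between the two mixtures therefore has an error probability of at least $1/4$ under one of them. Apply this to the test that selects the parameter value nearer to a given estimator. For some realization of the signs and one of the two parameters, the estimation error is at least half the separation with probability at least $1/4$. ∎

*Proof of Theorem 1(b).* Choose a smooth $\zeta$ with compact support in $(-1,1)^d$ and $\sum_{j\in\mathbb Z^d}\zeta^2(x-j)=1$. With independent uniform signs $\sigma_{kj}$, use instead
$$u_k(z)=\sum_j\sigma_{kj}\,\zeta(z/h-j).$$
This variable has mean zero, variance one and absolute value at most $2^{d/2}$, so Lemma 1 applies.

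Its derivatives of order $i$ are $O(h^{-i})$. Since $\mathcal G\in C^{s+3}$, the bounds on $\varrho$ and $\partial_t\varrho$ persist after up to $s$ differentiations in $z$. The corresponding derivatives of $\kappa_k(z)$ are therefore bounded. By (7), all mixed derivatives of $\alpha-1$ and $\gamma-1$ up to order $s$ are $O(Ah^{-s-1})=O(\eta_1)$.

Subjects involve disjoint sets of signs unless two covariates are within $2h$ in the maximum norm. This has probability $O(n^2h^d)$, which tends to zero for both choices of $h$ when $d\ge8s+8$. The testing argument is unchanged. ∎

### A.3 Proof of the Upper Bounds

Let $\theta_0$ be the true parameter and let $(T,h)$ be given by (5) or (6). In both cases $h\to0$ and $nh^2\to\infty$. All bounds below are uniform over $\mathcal P$. We write $f$ for $f(Z)$ and put $W_k^0=W_k\{\beta_0,\Lambda_0(t_{k-1})\}$. With the truncation in (4), $\log\omega$ is bounded and Lipschitz in $(\beta,x)$.

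**Lemma 2.** *We have $EW_k^0\asymp h$, $E(W_k^0)^2\lesssim h$ and $E\{(W_k^0)^2N^c(I_k)\}\lesssim h^2$. Moreover, on $I_k$,*
$$\frac{E\{W_k^0\,dN^c(t)\}}{EW_k^0}=\{1+O(h)\}\,d\Gamma_f(t).$$

*Proof.* Define $W_k^*$ as $W_k^0$ with $N^*$ in place of $N$. Put $b_1=h$ and $b_k=\Lambda_0(I_{k-1})$ for $k\ge2$, so that $b_k\asymp h$. By (2) and M4, for $t\in I_k$,
$$E(W_k^*\mid Z)=fb_k\{1+O(h)\},\qquad E\{W_k^*1(D\le t)\mid Z\}=O(h^2).$$
The second relation uses the first inequality of M4 for $k=1$ and the last for $k\ge2$.

With $t_{-1}=0$, we have $W_k^*1(C>t)\le W_k^0\le W_k^*1(C>t_{k-2})$. Hence M3 gives
$$E(W_k^0\mid Z)=fb_k\,G_c(t\mid Z)\{1+O(h)\}.$$
Since $W_k^0=W_k^*$ when $C\in I_k$, it also gives
$$
\begin{aligned}
E\{W_k^0\,dN^c(t)\mid Z\}&=E\{W_k^*1(D>t)\mid Z\}\,G_c(t\mid Z)\gamma(t\mid Z)\,dt\\
&=fb_k\,G_c(t\mid Z)\gamma(t\mid Z)\{1+O(h)\}\,dt.
\end{aligned}
$$
Take expectations and divide, noting that $\Gamma_f'=E(fG_c\gamma)/E(fG_c)\le L$. The second-moment bounds follow from $E\{(W_k^*)^2\mid Z\}\lesssim h$ and $P(C\in I_k\mid Z,N^*)\le Lh$. ∎

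For nonnegative paths $x$ and $y$, let $\mathcal A_n(t;\beta,x)$ and $\mathcal B_n(t;\beta,x,y)$ be the integrals over $(0,t]$ of the two right-hand sides of (4), with $(x,y)$ in place of $(\widehat\Lambda,\widehat\Gamma)$. Define
$$V_n(t)=\mathbb P_nN(t)+\mathcal A_n(t;\beta_0,\Lambda_0),\qquad\rho_n=Th+\{T/(nh)\}^{1/2},$$
and let $\|\cdot\|$ be the supremum norm on $[0,T]$.

**Lemma 3.** *We have $V_n(T)=O_p(T)$ and*
$$\|\mathcal A_n(\cdot\,;\beta_0,\Lambda_0)-\Gamma_f\|=O_p(\rho_n),\qquad\|\mathcal B_n(\cdot\,;\beta_0,\Lambda_0,\Gamma_f)-\Lambda_0\|=O_p\{(T/n)^{1/2}\}.$$

*Proof.* For independent copies of a nonnegative, nondecreasing, right-continuous process $\xi$,
$$E\|\mathbb P_n\xi-E\xi\|\lesssim\{E\xi(T)^2/n\}^{1/2}.\tag{12}$$
Indeed, the functions $\xi(t)$ have nested subgraphs and so form a Vapnik–Chervonenkis class with envelope $\xi(T)$. Inequality (12) follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996).

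Take $\xi(t)=\sum_kW_k^0N^c(I_k\cap[0,t])/EW_k^0$. At most one summand is nonzero. Lemma 2 therefore gives $E\xi(T)^2\lesssim T/h$ and $\|E\xi-\Gamma_f\|\lesssim Th$. By (12), $\|\mathbb P_n\xi-\Gamma_f\|=O_p(\rho_n)$.

To account for the estimated denominators, put $\epsilon_k=\mathbb P_nW_k^0/EW_k^0-1$. Then $E\epsilon_k^2\lesssim1/(nh)$, so
$$P(\max_k|\epsilon_k|>1/2)\lesssim T/(nh^2)\to0.$$
Outside this event,
$$\|\mathcal A_n(\cdot\,;\beta_0,\Lambda_0)-\mathbb P_n\xi\|\le2\sum_k|\epsilon_k|\,\mathbb P_n\xi(I_k).$$
Lemma 2 gives $E\{\mathbb P_n\xi(I_k)\}^2\lesssim h^2+1/n\lesssim h^2$. By the Cauchy–Schwarz inequality, the sum has expectation $O\{T(nh)^{-1/2}\}=O(\rho_n)$. Outside the same event, $V_n(T)\le\mathbb P_nN(T)+2\mathbb P_n\xi(T)=O_p(T)$.

For $\mathcal B_n$, apply (12) to $\int_0^tfe^{\Gamma_f(v)}\omega\{Z;\beta_0,\Lambda_0(v)\}\,dN(v)$. Its mean is $\Lambda_0(t)Ef$ by (3), and its second moment at $T$ is $O(T)$ by M4. Replacing $Ef$ by $\mathbb P_nf$ in the denominator adds $O_p(Tn^{-1/2})$. ∎

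*Stability of the recursion.* Multiplying each weight by a factor in $[e^{-a},e^a]$ changes the first ratio in (4) by a factor in $[e^{-2a},e^{2a}]$. Since $\log\omega$ is bounded and Lipschitz, we obtain $\mathcal A_n+\mathcal B_n\lesssim V_n$ for all arguments. We also obtain, for a constant $c_0$ and every sample,
$$
\begin{aligned}
&|\mathcal A_n(t;\beta,x)-\mathcal A_n(t;\beta',x')|+|\mathcal B_n(t;\beta,x,y)-\mathcal B_n(t;\beta',x',y')|\\
&\qquad\le c_0\int_0^t\Bigl\{|\beta-\beta'|+\sup_{[0,v)}\bigl(|x-x'|+|y-y'|\bigr)\Bigr\}\,dV_n(v).
\end{aligned}\tag{13}
$$
We use Gronwall's inequality in the following form, which follows by induction over the jumps of $V_n$. If $\Delta(t)\le a+c_0\int_0^t\Delta(v-)\,dV_n(v)$ for all $t\le T$, then $\Delta(T)\le a\,e^{c_0V_n(T)}$.

Compare the solution of (4) at $\beta_0$ with $(\Lambda_0,\Gamma_f)$, taking $\Delta$ to be the running supremum of the sum of the two absolute errors. Lemma 3 and (13) give $\Delta(T)=O_p(\rho_n)$. Inserting this bound once more into (13) for $\mathcal B_n$ gains a factor $V_n(T)$, so
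$$\|\widehat\Lambda_f(\cdot\,;\beta_0)-\Lambda_0\|=O_p\{(T/n)^{1/2}+T\rho_n\}.\tag{14}$$
Comparing two solutions in the same way gives, simultaneously for $|\beta|,|\beta'|\le K$,
$$\|\widehat\Lambda_f(\cdot\,;\beta)-\widehat\Lambda_f(\cdot\,;\beta')\|+\|\widehat\Gamma_f(\cdot\,;\beta)-\widehat\Gamma_f(\cdot\,;\beta')\|\le O_p(T)\,|\beta-\beta'|.\tag{15}$$
In particular, $\Psi_n$ is continuous and a measurable minimizer $\widehat\beta_n$ exists.

*The regression parameter.* Use (5), so that $h\asymp T^2$ and $n\asymp T^{-7}$. Then $\rho_n\asymp T^3$, and (14) is $O_p(T^4)$.

Consider $R=e^y\omega(z;\beta,x)-\omega(z;\beta,0)$, with $x$ and $y$ truncated as in (4). It is Lipschitz in $(x,y)$, and $|\partial_\beta R|\lesssim x+y$ because $\mathcal G\in C^3$. The solutions of (4) are $O_p(T)$ uniformly in $\beta$ and satisfy (15). Hence the values of $R$ along the solutions at $\beta$ and $\beta_0$ differ by $O_p(T)|\beta-\beta_0|$. Integrating against $dN$ and using $\mathbb P_nN(T)=O_p(T)$ gives, uniformly in $\beta$,
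$$\widehat\Lambda_f(T;\beta)-\widehat\Lambda_f(T;\beta_0)=\frac{\mathbb P_n\{f\,(e^{-\beta^TZ}-e^{-\beta_0^TZ})N(T)\}}{\mathcal G'(0)\,\mathbb P_nf}+O_p(T^2)|\beta-\beta_0|.$$

Expanding the exponential and bounding each centered sample mean in $L^2$ shows that
$$E\sup_{|\beta|\le K}\bigl|(\mathbb P_n-E)\{fN(T)Ze^{-\beta^TZ}\}\bigr|\lesssim\sum_{i\ge0}\frac{K^{2i+1}}{i!}\,(T/n)^{1/2}\lesssim T^4.$$
We may therefore replace $\mathbb P_n$ by $E$ in the ratio without enlarging the remainder. Also
$$E\{N(T)\mid Z\}=\mathcal G'(0)\,e^{\beta_0^TZ}\Lambda_0(T)+O(T^2).$$
With $b=\beta_0-\beta$, these facts and (14) yield
$$\widehat\Lambda_f(T;\beta)=\Lambda_0(T)\,\frac{E(fe^{b^TZ})}{Ef}+O_p(T^2)|b|+O_p(T^4).$$

The leading term of $\Psi_{nj}(\beta)$ is thus $\Lambda_0(T)\operatorname{cov}(Z_j,e^{b^TZ})/(K\,Ef_j)$. For an independent copy $Z'$ of $Z$, condition M2 gives
$$b^T\operatorname{cov}(Z,e^{b^TZ})=\tfrac12E\{(b^TZ-b^TZ')(e^{b^TZ}-e^{b^TZ'})\}\ge e^{-2K^2}|b|^2/K.$$
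Since $\Lambda_0(T)\ge T/K$, there is $c>0$ such that, uniformly in $\beta$,
$$|\Psi_n(\beta)|\ge\{cT-O_p(T^2)\}\,|\beta-\beta_0|-O_p(T^4).$$
On the other hand, $|\Psi_n(\widehat\beta_n)|\le|\Psi_n(\beta_0)|=O_p(T^4)$. Hence $|\widehat\beta_n-\beta_0|=O_p(T^3)=O_p(n^{-3/7})$.

*The marginal mean.* Under (6), the bound (14) is $O_p(n^{-1/3})$. By (15), replacing $\beta_0$ with $\widehat\beta_n$ adds $O_p(n^{-3/7})$. Finally, (1) is locally Lipschitz in $(\beta,\Lambda)$, uniformly over $t\le\tau$ and $|z|\le K$. This proves Theorem 2. ∎

### A.4 Fatal Recurrences

To prove Proposition 1, take $\beta=0$ and an atomless covariate distribution. Let $\phi$ be smooth, with $\phi(0)=0$, and equal to a positive constant on $[t_*/2,\tau]$. Let $\psi\ge0$ be smooth with support in $(t_*/2,t_*)$, so that $\phi'\psi=0$. For a sign $u$, take $D$ and $C$ independent with
$$S_D(t)=e^{-t}(1+u\phi),\qquad G_c(t)=e^{-t}\,\frac{1+u\psi}{1+\phi\psi}.$$
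A death at time $t\le\tau$ is accompanied by a recurrence with probability $a(1+\phi\psi)/(-S_D')$, and there are no other recurrences.

This is a valid law with bounded hazards if $a>0$ is small and $\phi,\psi$ are small in $C^1$. Its marginal rate is $a(1+\phi\psi)$ for either sign, so (1) holds with
$$\Lambda(t)=\mathcal G^{-1}\Bigl\{a\int_0^t(1+\phi\psi)\Bigr\}.$$
For large $K$ and $L$, all conditions hold except the last inequality of M4.

Average over a uniform sign $u$. The probability of being under observation at $t$ is $e^{-2t}$. The subdensity of an observed death is $e^{-2t}$, and that of an observed death with a recurrence is $ae^{-t}$. These functions determine the observed law and do not involve $\psi$.

A fixed nonzero $\psi$ and the choice $\psi=0$ thus give the same averaged law but different values of $\Lambda(t_*)$. Assign independent signs to $n^3$ covariate cells, as in Section A.2. The two sample mixtures are then within $1/n$ in total variation, while the difference in $\Lambda(t_*)$ does not depend on $n$. Uniform consistency is impossible. ∎
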